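# Abstractions of Populations of Causal Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Products and abstractions of causal spaces have so far been studied separately. We combine them, and ask which causal spaces can be obtained by abstracting many independent copies of a given one. For a fixed number of copies of a finite space, this is a linear programme. We show that the question is undecidable when the number of copies is left free. This holds for one fixed source and for targets on one fixed finite set, all with positive kernels and all generated by acyclic structural causal models with three variables. With two variables, even under feedback, the existence of an abstraction with a fully supported kernel is decidable for positive spaces. For a cause and its effect, it reduces to six explicit conditions.

## 1 Introduction

Many causal statements are about populations. The activity of a tissue summarises many cells, and the demand in a market summarises many households. In the simplest model of this situation, the units are independent and identical, and each high-level variable summarises the corresponding variable of all the units. It is natural to ask which high-level causal laws a given kind of unit can support.

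Buchholz et al. (2024) provide both notions needed to make this precise. Working with the causal spaces of Park et al. (2023), they define *products*, which describe independent units, and stochastic *abstractions*, which describe summaries. This suggests a question that, as far as we know, has not been considered:

> Given finite causal spaces $\mathscr C$ and $\mathscr C'$ with the same variables, is $\mathscr C'$ an abstraction of $\mathscr C^{\otimes N}$ for some $N$?

For a cause and its effect, and abstractions with fully supported kernels, the answer is a short checklist (Corollary 4.2). If the two variables may influence each other, there is still an algorithm (Theorem 4.3). Our main result is that no algorithm exists once a mediator is added to the cause and the effect (Theorem 5.1). The size of the population plays the role of the degree of an unknown polynomial, and three variables suffice to make interventional consistency encode an arbitrary Diophantine equation.

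### 1.1 Related Works

Aggregation of micro-variables is one of the motivating examples for the exact transformations of Rubenstein et al. (2017); see also Beckers and Halpern (2019). Recent work gives categorical accounts of abstraction (Lorenz and Tull, 2026) and studies when a consistent map exists between two given structural causal models, or SCMs (Felekis et al., 2026). In our question, the low-level model ranges over an infinite family.

The closest earlier results lie outside causality, and they are positive. Conversions between many copies of statistical experiments are governed by Rényi divergences and their multivariate versions (Mu et al., 2021; Farooq et al., 2024). Whether two separated parties can turn many samples of one joint distribution into a sample of another is decidable in an approximate sense (Ghazi et al., 2016; De et al., 2018). The version with a security requirement, which resembles interventional consistency, is also decidable (Bhushan et al., 2022).

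We borrow three ideas. The correspondence between finite samples and polynomials, and the use of Pólya's theorem in it, come from Bernoulli factories (Keane and O'Brien, 1994; Mossel and Peres, 2005; Goyal and Sigman, 2012). Encoding Diophantine equations through the operators $s\,\partial/\partial s$ is known from differential algebra (Denef and Lipshitz, 1984; Abramov and Petkovšek, 2012). Packing many linear maps into three is modelled on standard arguments in the representation theory of quivers. The work here lies in using only linear substitutions, keeping all solutions uniformly bounded, and realising the resulting equations as the consistency conditions of a causal model.

### 1.2 Paper Organisation

Section 2 fixes notation. Section 3 translates the question into one about polynomials. Sections 4 and 5 treat two and three variables, and Section 6 compares the outcome with the theory of statistical experiments. Cited tools are stated in Appendix A, and the proofs are in Appendix B.

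## 2 Preliminaries & Notations

All causal spaces in this paper are finite, so $\Omega=\times_{t\in T}E_t$ with $T$ and every $E_t$ finite. Measures are row vectors and kernels are stochastic matrices. We write $\Delta(\Omega)$ for the probability measures on $\Omega$, $\Delta^\circ(\Omega)$ for those with full support, and $\mu_S$ for the marginal of $\mu$ on $S\subseteq T$. Objects belonging to a target space $\mathscr C'$ carry a prime.

**Definition 2.1** (Causal Spaces, Park et al., 2023). A *causal space* $\mathscr C$ consists of $\mathbb P\in\Delta(\Omega)$ and kernels $K_S$ on $\Omega$, for $S\subseteq T$, with the following properties. The measure $K_S(\omega,\cdot)$ depends only on $\omega_S$ and is concentrated on $\{\tilde\omega:\tilde\omega_S=\omega_S\}$, and $K_\emptyset(\omega,\cdot)=\mathbb P$.

An acyclic SCM, possibly with latent confounders, *generates* the causal space in which $K_S(\omega,\cdot)$ is the law under the intervention that sets the variables in $S$ to $\omega_S$. We call $\mathscr C$ *positive* if $K_S(\omega,\tilde\omega)>0$ whenever $\tilde\omega_S=\omega_S$, and *rational* if all these entries are rational. In a positive space, $S$ is a *global source* if and only if $\mathbb PK_S=\mathbb P$.

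**Definition 2.2** (Products and Abstractions, Buchholz et al., 2024). The *product* of causal spaces has the disjoint union of their index sets, and tensor products of their measures and kernels. An *abstraction* $\mathscr C\to\mathscr C'$ is a surjection $\rho:T\to T'$ together with a kernel $\kappa$ from $\Omega$ to $\Omega'$ such that, for all $S\subseteq T'$:

1. the $S$-marginal of $\kappa(\omega,\cdot)$ depends only on $\omega_{\rho^{-1}(S)}$ (admissibility);
2. $\mathbb P\kappa=\mathbb P'$ (distributional consistency);
3. $K_{\rho^{-1}(S)}\kappa=\kappa K'_S$ (interventional consistency).

## 3 Abstractions of Product Causal Spaces

From now on, $\mathscr C$ and $\mathscr C'$ have the same index set $T$. The product $\mathscr C^{\otimes N}$ has index set $T\times\{1,\dots,N\}$, and $\rho$ is always the projection onto $T$.

**Definition 3.1** (Population Abstractions). We call $\mathscr C'$ a *population abstraction* of $\mathscr C$ if there is an abstraction $(\kappa,\rho):\mathscr C^{\otimes N}\to\mathscr C'$ for some $N\ge1$. It is *fully supported* if all entries of $\kappa$ can be taken strictly positive.

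**Definition 3.2** (Equivariant Maps). A map $\Phi:\Delta(\Omega)\to\Delta(\Omega')$ is *equivariant* if $\Phi(\mu K_S)=\Phi(\mu)K'_S$ for all $\mu$ and $S$.

The measure $\mu K_S$ depends only on $\mu_S$, has $S$-marginal $\mu_S$, and is fixed by $K_S$. Hence $\Phi$ is equivariant if and only if, for every $S$:

- **(E1)** $\Phi(\mu)_S$ depends only on $\mu_S$;
- **(E2)** if $\mu K_S=\mu$, then $\Phi(\mu)K'_S=\Phi(\mu)$.

**Lemma 3.3** (Abstractions and Polynomials).

1. An abstraction $\mathscr C^{\otimes N}\to\mathscr C'$ gives an equivariant polynomial map of degree at most $N$.
2. $\mathscr C'$ is a fully supported population abstraction of $\mathscr C$ if and only if there is an equivariant polynomial map $\Delta(\Omega)\to\Delta^\circ(\Omega')$.

The proof is in Appendix B.1. The following example shows that the size of the population matters.

**Example 3.4** (Binary Feedback). For $\theta,b\in(0,1)$, let $\mathscr B(\theta,b)$ have variables $X,Y\in\{\pm1\}$. Under $\mathbb P$ they are independent, with means $b$ and $0$. Setting either variable to $v$ gives the other the mean $\theta v$. We claim that $\mathscr B(\theta,b)^{\otimes N}\to\mathscr B(\theta',b')$ exists if and only if
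$$\theta'=\theta^k\quad\text{and}\quad b'\le b^k\qquad\text{for some }1\le k\le N.$$

If it exists, then by (E1) the mean of $X'$ is a polynomial $a$ of degree at most $N$ in the mean of $X$. Intervening on $X$ and then on $Y$ gives $a(\theta^2v)=\theta'^2a(v)$, and also $a(b)=b'$. So $a(v)=b'(v/b)^k$ with $\theta^k=\theta'$, and $a(1)\le1$ gives the inequality. Conversely, take $X'=\sigma X_1\cdots X_k$ and $Y'=\sigma Y_1\cdots Y_k$, where $\sigma$ is an independent sign with mean $b'/b^k$.

## 4 Causal Spaces with Two Variables

Let $T=\{X,Y\}$. Write $K(x,\cdot)$ for the law of $Y$ when $X$ is set to $x$, and $L(y,\cdot)$ for the law of $X$ when $Y$ is set to $y$. Write $\pi*K$ and $\nu*L$ for the joint measures $\pi(x)K(x,y)$ and $\nu(y)L(y,x)$. We call $K$ and $L$ *compatible* if some probability measure has both forms.

**Lemma 4.1** (Reduction to Marginals). Let $\mathscr C$ and $\mathscr C'$ be positive. Then $\mathscr C'$ is a fully supported population abstraction of $\mathscr C$ if and only if both of the following hold.

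1. Each of these properties holds in $\mathscr C'$ if it holds in $\mathscr C$: $X$ is a global source; $Y$ is a global source; the two kernels are compatible.
2. There are polynomial maps $a:\Delta(E_X)\to\Delta^\circ(E'_X)$ and $b:\Delta(E_Y)\to\Delta^\circ(E'_Y)$ with
$$b(\pi K)=a(\pi)K',\qquad a(\nu L)=b(\nu)L',\qquad a(\mathbb P_X)=\mathbb P'_X,\qquad b(\mathbb P_Y)=\mathbb P'_Y.$$

Without feedback, the second condition can be solved explicitly. The strength of the causal effect then plays no role.

**Corollary 4.2** (Cause and Effect). Let $\mathscr C$ and $\mathscr C'$ be positive, and suppose that $Y$ has no causal effect on $X$ in either. Then $\mathscr C'$ is a fully supported population abstraction of $\mathscr C$ if and only if all six implications below hold.

| If in $\mathscr C$ | then in $\mathscr C'$ |
|---|---|
| $X$ is a global source | the same |
| $X$ and $Y$ are independent under $\mathbb P$ | the same |
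| $X$ has no causal effect on $Y$ | the same |
| $\mathbb P_Y=\mathbb P_XK$ | the same |
| $\mathbb P_Y\in\Delta(E_X)K$ | $\mathbb P'_Y\in\Delta^\circ(E'_X)K'$ |
| $\mathbb P_Y$ is in the affine hull of the rows of $K$ | the same |

With feedback, arithmetic conditions appear, as in Example 3.4. They can still be checked.

**Theorem 4.3** (Decidability for Two Variables). There is an algorithm that, given positive rational causal spaces $\mathscr C$ and $\mathscr C'$ on two variables, decides whether $\mathscr C'$ is a fully supported population abstraction of $\mathscr C$.

These three results are proved in Appendix B.2.

## 5 Causal Spaces with Three Variables

Let $T=\{X,M,Y\}$. By a *mediation model* we mean an acyclic SCM with the arrows $X\to M\to Y$ and $X\to Y$, one latent confounder of $X$ and $Y$, and one of $M$ and $Y$.

**Theorem 5.1** (Undecidability for Three Variables). There are a causal space $\mathscr C$, a finite product set $\Omega'$, and an algorithm that assigns to each Turing machine $\tau$ a causal space $\mathscr C'_\tau$ on $\Omega'$, such that:

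1. all these spaces are positive, rational and generated by mediation models;
2. if $\tau$ halts, then $\mathscr C'_\tau$ is a fully supported population abstraction of $\mathscr C$;
3. if $\tau$ does not halt, then $\mathscr C'_\tau$ is not a population abstraction of $\mathscr C$.

Thus the question is undecidable whether or not full support is required. For the fully supported question, Theorem 4.3 shows that three is the least possible number of variables.

For each $N$, Definition 2.2 is a linear programme in $\kappa$, so a search over $N$ finds an abstraction whenever one exists. This gives the following consequence.

**Corollary 5.2** (Size of the Population). For the space $\mathscr C$ of Theorem 5.1, recognising its rational population abstractions on $\Omega'$ is equivalent to the halting problem. The number of copies they require is not bounded by any computable function of the target.

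### 5.1 Three Substitutions

The algebraic part of the proof is the following lemma. Throughout, $\eta=1/20$, a *cube* is a set $[-1,1]^d$, and bounds on vectors and matrices are entrywise.

**Lemma 5.3** (Three Substitutions). Fix $n,k\ge1$. There are rational matrices $A_1,A_2,A_3$, a vector $z$ whose only non-zero entry is $\eta$, and a standard basis vector $z'$, with the following property.

From any $f\in\mathbb Z[a_1,\dots,a_n]$ of degree at most $k$ in each variable, one can compute rational matrices $B_1,B_2,B_3$, of a size depending only on $n$ and $k$, such that
$$G(A_i\xi)=B_iH(\xi)\quad(i=1,2,3),\qquad G(z)=z' \tag{1}$$
has a solution in polynomial maps $G,H$ if and only if $f$ has a zero in positive integers.

All $A_i$ and $B_i$ are bounded by $1$. If (1) is solvable, it has a solution with $H(0)=0$ and with $G$ and $H$ bounded by $3$ on their cubes.

The proof is in Appendix B.3. The last bound is essential. The maps $G$ and $H$ will become probabilities, and the target has to be written down without knowing how large the zero of $f$ is.

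### 5.2 The Causal Spaces

Let the $A_i$ have size $d_2\times d_1$. All variables are vectors of signs:
$$X=(x,s),\qquad M=(m,t,\tilde t),\qquad Y=(y,r_1,r_2,r_3).$$
Here $x,m\in\{\pm1\}^{d_1}$ and $y\in\{\pm1\}^{d_2}$, and the other entries are single signs. We identify measures with their densities relative to the uniform measure. For a small rational $\varepsilon>0$, put
$$\begin{aligned}
p&=1+\varepsilon\langle x,m\rangle+\eta\,st, & q_0&=1+\langle z,y\rangle,\\
q_i&=1+\varepsilon^2\langle A_ix,y\rangle+\eta\,sr_i\quad(i=1,2), & q_3&=1+\varepsilon\langle A_3m,y\rangle+\eta\,\tilde tr_3.
\end{aligned}$$
Thus $p$ is a conditional density for $M$, and each $q_i$ is one for $Y$. Define $\mathscr C$ by $\mu K_S=\mu_Sk_S$, with $k_T=1$ and:

| $S$ | $\emptyset$ | $X$ | $XM$ | $M$ | $Y$ | $XY$ | $MY$ |
|---|---|---|---|---|---|---|---|
| $k_S$ | $pq_0$ | $pq_1$ | $q_2$ | $q_3$ | $p$ | $p$ | $1$ |

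Define $\mathscr C'$ by the same formulas, with $B_i$ in place of $A_i$, with $\varepsilon^3z'$ in place of $z$, and without the terms $\eta\,st$, $\eta\,sr_i$ and $\eta\,\tilde tr_3$.

There are three ways to carry a distribution of $X$ to $Y$: intervene on $X$, intervene on $X$ and $M$ together, or intervene on $X$ and then on $M$. They implement $A_1$, $A_2$ and $A_3$. The extra signs record the route in the correlations between variables. Admissibility prevents the summary $Y'$ from using this record, and that forces the three equations in (1) to share the map $G$.

The next lemmas hold for all $\varepsilon$ below a threshold that depends only on $n$ and $k$.

**Lemma 5.4** (Structural Equations). The spaces $\mathscr C$ and $\mathscr C'$ are positive and are generated by mediation models.

**Lemma 5.5** (From Abstractions to Solutions). If $\mathscr C'$ is a population abstraction of $\mathscr C$, then (1) has a polynomial solution.

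**Lemma 5.6** (From Solutions to Abstractions). If (1) has a polynomial solution, then $\mathscr C'$ is a fully supported population abstraction of $\mathscr C$.

Their proofs, and the proof of Theorem 5.1, are in Appendix B.4.

## 6 Comparison with Statistical Experiments

A finite statistical experiment is a list of measures $\mu_1,\dots,\mu_J$. The analogue of our question asks for $N$ and $\kappa$ with $\mu_j^{\otimes N}\kappa=\mu'_j$ for all $j$. When the $\mu'_j$ have full support, Lemma A.4 and Pólya's theorem show that these exist if and only if $\mu_i=\mu_j$ implies $\mu'_i=\mu'_j$. The substance of that theory lies in the optimal number of target copies per source copy (Mu et al., 2021; Farooq et al., 2024).

The same rate can be defined for causal spaces. It is the supremum of $N'/N$ over abstractions from $\mathscr C^{\otimes N}$ to $\mathscr C'^{\otimes N'}$, with $N'\ge0$ and with the $N'$ copies of each variable regarded as one variable. Since copies can be discarded, the rate is positive exactly when $\mathscr C'$ is a population abstraction of $\mathscr C$. By Theorem 5.1, even positivity of this rate is undecidable.

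The difference is that interventional consistency is required for every value of the intervention. It therefore constrains $\Phi$ along whole affine subspaces, whereas an experiment constrains it at finitely many points.

## 7 Conclusion

We asked which causal spaces arise by abstraction from a population of independent units. For positive spaces and fully supported kernels, the question is decidable with two variables and undecidable with three. The undecidability needs neither feedback, nor infinite state spaces, nor the restriction on the kernel.

We leave several cases open. Our two-variable results do not cover abstractions whose kernels must have zero entries. Our mediation models use latent confounders, and we do not know what happens without them. We have also not treated approximate abstractions, or maps $\rho$ that mix different variables of the units.

# Supplementary Material

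## A Background on Polynomials

**Theorem A.1** (Pólya, 1928). If a homogeneous real polynomial in $\mu_1,\dots,\mu_d$ is strictly positive on the closed simplex, then its product with every sufficiently high power of $\mu_1+\dots+\mu_d$ has all coefficients strictly positive.

**Theorem A.2** (Davis, Putnam, Robinson and Matiyasevich; see Davis, 1973). For every recursively enumerable set $R$ of positive integers, there is an integer polynomial $f(\tau,a_1,\dots,a_n)$ such that $\tau\in R$ if and only if $f(\tau,\cdot)$ has a zero in positive integers.

**Theorem A.3** (Tarski, 1951). The first-order theory of the ordered field of real numbers is decidable.

We also need a form of the Stone–Weierstrass theorem with constraints.

**Lemma A.4** (Extension Lemma). Let $Z\subseteq\mathbb R^d$ be a union of finitely many points and at most two affine subspaces, the latter meeting in at most one point. Let $U$ be a finite-dimensional real vector space, and let $\psi:Z\to U$ be polynomial on each of the subspaces.

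Let $\Lambda\subseteq\mathbb R^d$ be compact, and let $O\subseteq\Lambda\times U$ be relatively open, with non-empty convex sections $O_v$. If $\psi(v)\in O_v$ on $Z\cap\Lambda$, then $\psi$ extends to a polynomial map with $\psi(v)\in O_v$ on all of $\Lambda$.

*Proof.* We first extend $\psi$ without regard to $O$. Let the polynomial $\psi_i$ agree with $\psi$ on the subspace $Z_i$.

- If $Z_1$ and $Z_2$ are disjoint, take an affine function $\lambda$ equal to $0$ on $Z_1$ and to $1$ on $Z_2$, and use $(1-\lambda)\psi_1+\lambda\psi_2$.
- If they meet in $o$, take affine retractions $P_i$ onto $Z_i$ that send the other subspace to $o$, and use $\psi_1\circ P_1+\psi_2\circ P_2-\psi(o)$.

Correct the value at each remaining point with a polynomial that vanishes on the rest of $Z$.

Now cover $\Lambda$ by the open set $\{v:\psi(v)\in O_v\}$ and the open sets $\{v\notin Z:u\in O_v\}$, for $u\in U$. A partition of unity and convexity give a continuous map that equals $\psi$ on $Z\cap\Lambda$ and whose graph lies in $O$. By compactness, every uniformly close map also has its graph in $O$.

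The polynomials vanishing on $Z$ separate the points of $\Lambda\setminus Z$ and have no common zero there. By the Stone–Weierstrass theorem, they are dense among the continuous functions on $\Lambda$ that vanish on $Z\cap\Lambda$. Adding suitable such polynomials to the components of $\psi$ finishes the proof. ∎

## B Proofs

### B.1 Proofs for Section 3

*Proof of Lemma 3.3.* Given $\kappa$, put $\Phi(\mu)=\mu^{\otimes N}\kappa$. Then
$$\Phi(\mu K_S)=\mu^{\otimes N}K_S^{\otimes N}\kappa=\Phi(\mu)K'_S.$$
If $\kappa$ is strictly positive, so is $\Phi$. This proves part 1 and one direction of part 2.

Conversely, let $\Phi$ be an equivariant polynomial map into $\Delta^\circ(\Omega')$. Multiplying monomials by powers of $\sum_\omega\mu(\omega)$ and using Theorem A.1, we may assume that all components are homogeneous of one degree $N\ge1$, with strictly positive coefficients.

A homogeneous polynomial of degree $N$ is determined by its values on the simplex, and it corresponds to a unique symmetric function on $\Omega^N$. So $\Phi(\mu)=\mu^{\otimes N}\kappa$ for a unique matrix $\kappa$ that is symmetric in the $N$ copies, and its entries are positive. Its rows sum to one, because the components of $\Phi$ sum to $(\sum_\omega\mu(\omega))^N$.

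The matrices $K_S^{\otimes N}\kappa$ and $\kappa K'_S$ are both symmetric in the copies, and by equivariance they define the same polynomial map. Hence they are equal, which is interventional consistency. The case $S=\emptyset$ is distributional consistency. Finally, $\kappa(\omega,\cdot)$ has the same $S$-marginal as $\kappa K'_S(\omega,\cdot)=K_S^{\otimes N}\kappa(\omega,\cdot)$, which depends only on $\omega_{\rho^{-1}(S)}$. This is admissibility. ∎

### B.2 Proofs for Section 4

Polynomial maps on simplices, and identities between them, extend to the affine hulls. We use this without further comment.

*Proof of Lemma 4.1.* Let $\Phi$ be as in Lemma 3.3(2). By (E1), its marginals have the form $a(\mu_X)$ and $b(\mu_Y)$. By (E2),
$$\Phi(\pi*K)=a(\pi)*K',\qquad\Phi(\nu*L)=b(\nu)*L',\qquad\Phi(\mathbb P)=\mathbb P'. \tag{2}$$
Taking marginals shows that $a$ and $b$ are polynomial and satisfy condition 2. Each property in condition 1 says that $\mathbb P$, or some measure, is fixed by certain causal kernels. By (E2), it passes to $\mathscr C'$.

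Conversely, assume both conditions. Let $Z_X$ and $Z_Y$ be the affine spaces of signed measures of mass one of the forms $\pi*K$ and $\nu*L$. We check that (2) defines a function on $Z=Z_X\cup Z_Y\cup\{\mathbb P\}$.

If $\mathbb P\in Z_X$, then $X$ is a global source in both spaces, so the two prescriptions at $\mathbb P$ agree. The same holds for $Z_Y$.

If $\pi*K=\nu*L$, then $\nu=\pi K$ and $\pi=\pi KL$. Since $KL$ is a positive stochastic matrix, $\pi$ is its unique stationary law. So $Z_X\cap Z_Y$ is a single probability measure, and the kernels are compatible in both spaces. Moreover, $a(\pi)$ is the unique stationary law of $K'L'$, and $b(\nu)=a(\pi)K'$. Compatibility in $\mathscr C'$ therefore gives $a(\pi)*K'=b(\nu)*L'$.

We now look for $\Phi(\mu)=a(\mu_X)\otimes b(\mu_Y)+\psi(\mu)$, where $\psi$ takes values in the space $U$ of signed measures with zero marginals. By condition 2, the values of $\psi$ prescribed by (2) lie in $U$. Apply Lemma A.4 with $\Lambda=\Delta(\Omega)$ and
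$$O_\mu=\{u\in U:\ a(\mu_X)\otimes b(\mu_Y)+u>0\}.$$
Each section contains $0$, and the prescribed values on $Z\cap\Lambda$ lie in their sections because $\mathscr C'$ is positive. The resulting $\Phi$ satisfies (E1) and (E2), so Lemma 3.3 applies. ∎

*Proof of Corollary 4.2.* Here every row of $L$ equals $\mathbb P_X$, and likewise in $\mathscr C'$. So $Y$ is a global source exactly when $X$ and $Y$ are independent, and the kernels are compatible exactly when the rows of $K$ coincide. The first three implications are thus condition 1 of Lemma 4.1.

In condition 2, the equation involving $L$ reduces to $a(\mathbb P_X)=\mathbb P'_X$. If the condition holds, then $\mathbb P_Y=\pi K$ implies $\mathbb P'_Y=a(\pi)K'$. This gives the last three implications.

Conversely, assume them, and put $R=\mathbb P_XK$ and $R'=\mathbb P'_XK'$. If $\mathbb P'_Y=R'$, constant maps $a$ and $b$ work. Otherwise $\mathbb P_Y\ne R$, and we put
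$$b(\nu)=R'+\psi(\nu)(\mathbb P'_Y-R').$$
Here $\psi$ is a scalar polynomial from Lemma A.4, with $\psi(R)=0$, $\psi(\mathbb P_Y)=1$, and values in $(-\delta,1+\delta)$ on $\Delta(E_Y)$.

If $\mathbb P_Y$ is outside the affine hull of the rows of $K$, choose $\psi$ to vanish on that hull, and take $a$ constant. Otherwise $\mathbb P'_Y=\pi'K'$ for a signed measure $\pi'$ of mass one, and we put
$$a(\pi)=\mathbb P'_X+\psi(\pi K)(\pi'-\mathbb P'_X).$$
If $\mathbb P_Y\in\Delta(E_X)K$, choose $\pi'$ strictly positive. If not, choose $\psi$ with $|\psi|<\delta$ on the closed set $\Delta(E_X)K$. In every case the equations hold, and $a$ and $b$ are strictly positive for small $\delta$. ∎

*Proof of Theorem 4.3.* Condition 1 of Lemma 4.1 is checked by linear algebra. To decide condition 2, we consider a more general problem.

An *instance* consists of disjoint unions of two affine spaces, $V=V_0\sqcup V_1$ and $V'=V'_0\sqcup V'_1$, and maps $F:V\to V$ and $F':V'\to V'$ that send each piece affinely into the other. We seek a map $a:V\to V'$, polynomial from $V_i$ to $V'_i$, with $a\circ F=F'\circ a$. It must also meet finitely many requirements of two kinds:

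- $a(\Pi_j)\subseteq\Pi'_j$, where $\Pi_j$ is compact and $\Pi'_j$ is open and convex, in corresponding pieces;
- $a(v_l)=v'_l$, for given points.

All data are semialgebraic over $\mathbb Q$. Condition 2 is an instance: the pieces are the affine hulls of the simplices, and $F$ is given by $K$ and $L$.

*Reduction.* Reject the instance if its point requirements contradict each other or a requirement of the first kind. Reject it also if $v_l\in FV$ but $v'_l\notin F'V'$ for some $l$. In these cases there is no solution.

Otherwise, form an instance on $FV$ and $F'V'$ with the following requirements:

- the old ones, restricted to $FV$ and $F'V'$;
- $a(Fv_l)=F'v'_l$ for all $l$;
- $a\big(F(\bigcap_{j\in I}\Pi_j)\big)\subseteq F'(\bigcap_{j\in I}\Pi'_j)$ for every non-empty set $I$ of indices.

The new target sets are open and convex in $F'V'$. Every solution of the old instance restricts to a solution of the new one.

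Conversely, let $\bar a$ solve the new instance. We work on one piece of $V$ at a time. On the corresponding piece of $V'$, let $U$ be the kernel of the linear part of $F'$, and let $\sigma$ be an affine right inverse of $F'$, defined on its image. We look for
$$a=\sigma\circ\bar a\circ F+\psi,\qquad\psi\text{ with values in }U,$$
such that $a=\bar a$ on $FV$ and $a(v_l)=v'_l$. These conditions prescribe $\psi$ consistently on an affine subspace and finitely many points. The prescribed values lie in $U$, because $F'\circ\bar a=\bar a\circ F$ and $\bar a(Fv_l)=F'v'_l$.

For $v\in\Lambda=\bigcup_j\Pi_j$, put
$$O_v=\{u\in U:\ \sigma(\bar a(Fv))+u\in\Pi'_j\text{ whenever }v\in\Pi_j\}.$$
These sections are convex, and they are non-empty by the third group of new requirements. The set $O$ is open because the $\Pi_j$ are closed. The prescribed values lie in their sections, by the first group of requirements and the rejection test. Lemma A.4 provides $\psi$. Then $F'\circ a=\bar a\circ F=a\circ F$, so $a$ solves the old instance.

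*The final instance.* The reduction lowers the total dimension unless $F$ and $F'$ are both bijective, so we may assume that they are. Let $Q$ and $Q'$ be the linear parts of $F^2$ on $V_0$ and of $F'^2$ on $V'_0$. Then $Q'$ is invertible, and $Q$ is a restriction of the positive stochastic matrix $KL$ to vectors of mass zero. So we can compute $j$ with $\|Q^j\|\le1/2$.

Suppose that $a$ has degree $D\ge1$ on $V_0$, with leading homogeneous part $\hat a$. Then $\hat a=(Q')^{-j}\circ\hat a\circ Q^j$. Taking suprema over the unit ball gives $2^D\le\|(Q')^{-j}\|$. On $V_1$ we have $a=F'\circ a\circ F^{-1}$, which has the same degree.

The degree is thus bounded by a computable number. The existence of $a$ is then a first-order statement about finitely many real coefficients, and Theorem A.3 decides it. ∎

### B.3 Proofs for Section 5.1

*Proof of Lemma 5.3.* Write $f(a)=\sum_\alpha c_\alpha a^\alpha$ with $\alpha\in\{0,\dots,k\}^n$. Let $\mathbf k=(k,\dots,k)$, and let $\mathbf e_i$ be the $i$th unit vector. We pass through four systems. Each is solvable in polynomials if and only if $f$ has a zero in positive integers.

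**Step 1: divided differences.** The unknowns are polynomials $u_\alpha(x)$ for all $\alpha$, and $v_{\alpha,i}(x,y)$ for $\alpha_i<k$, where $x\in\mathbb R^n$ and $y\in\mathbb R$. Let $x^{i\to y}$ be $x$ with its $i$th entry replaced by $y$. The equations are
$$\begin{aligned}
u_\alpha(x^{i\to y})-u_\alpha(x)&=(y-x_i)\,v_{\alpha,i}(x,y),\\
(1-x_i^2)\,v_{\alpha,i}(x,x_i)+2x_i\,u_{\alpha+\mathbf e_i}(x)&=0,\\
\textstyle\sum_\alpha c_\alpha u_\alpha(x)&=0,
\end{aligned}\tag{3}$$
together with $u_{\mathbf k}(0)=1$. The first line defines $v_{\alpha,i}$ and gives $v_{\alpha,i}(x,x_i)=\partial_iu_\alpha(x)$.

If $f(a)=0$ with positive integers $a_i$, a solution is
$$u_\alpha(x)=a^{\alpha-\mathbf k}\prod_{i=1}^n(1-x_i^2)^{a_i}.$$
On the cube, $|u_\alpha|\le1$. For $\alpha_i<k$ we also have $|\partial_iu_\alpha|\le2a_ia^{\alpha-\mathbf k}\le2$, so $|v_{\alpha,i}|\le2$ by the mean value theorem.

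Conversely, take a solution. After eliminating the $v_{\alpha,i}$, the system is invariant under each reflection $x_i\mapsto-x_i$. Averaging over these reflections, we may write $u_\alpha(x)=w_\alpha(s)$, with polynomials $w_\alpha$ and $s_i=1-x_i^2$. The second line of (3) becomes $w_{\alpha+\mathbf e_i}=s_i\,\partial w_\alpha/\partial s_i$. Hence
$$w_0=\sum_ab_as^a\qquad\text{implies}\qquad w_\alpha=\sum_aa^\alpha b_as^a.$$
Since $w_{\mathbf k}\ne0$, some $a$ with all entries positive has $b_a\ne0$. The third line of (3) gives $f(a)b_a=0$, so $f(a)=0$.

**Step 2: constant coefficients.** Introduce a scalar variable $\lambda$. Replace each unknown $\varphi$ of Step 1 by two unknown polynomials $\varphi^{[1]}$ and $\varphi^{[2]}$ in $(x,y,\lambda)$, subject to
$$\varphi^{[r]}(x,y,\lambda/2)=2^{-r}\varphi^{[r]}(x,y,\lambda),\qquad\varphi^{[1]}(x,y,1)=\varphi^{[2]}(x,y,1).$$
These equations say exactly that $\varphi^{[r]}=\lambda^r\varphi(x,y)$ for one polynomial $\varphi$. For the $u_\alpha$, also require $u_\alpha^{[1]}(x,y,\lambda)=u_\alpha^{[1]}(x,0,\lambda)$. Add one more unknown, subject to $\Gamma_0(x,y,\lambda)=u_{\mathbf k}^{[1]}(x,0,1)$.

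Every term of (3) is now a constant multiple of an unknown evaluated at an affine function of $(x,y)$. For example, with $v=v_{\alpha,i}$,
$$u_\alpha(x)=u_\alpha^{[1]}(x,0,1),\qquad y\,v(x,y)=v^{[1]}(x,y,y),\qquad x_i^2\,v(x,x_i)=v^{[2]}(x,x_i,x_i).$$
Collect all unknowns, with $\Gamma_0$ first, into a map $\Gamma:\mathbb R^{n+2}\to\mathbb R^e$. The system then has the form
$$\big(\Gamma(T_1\chi),\dots,\Gamma(T_J\chi)\big)\in W\quad\text{for all }\chi,\qquad\Gamma(0)=\mathbf e_1. \tag{4}$$
The rational affine maps $T_j$ depend only on $n$ and $k$. The rational subspace $W\subseteq(\mathbb R^e)^J$ is computable from $f$. The solution from Step 1 gives $|\Gamma|\le2$ on the cube.

**Step 3: linear substitutions.** Put $d=n+3$, and define linear maps of $\mathbb R^d$ by
$$\hat T_j(\chi,t)=\big(T_j\chi-T_j0+(t/\eta)\,T_j0,\ t\big).$$
Let $S_j=c\,\hat T_j$, with one rational $c>0$ so small that every $S_j$ maps the cube into itself. Consider the system
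$$\big(g(S_1\zeta),\dots,g(S_J\zeta)\big)\in W\quad\text{for all }\zeta\in\mathbb R^d,\qquad g(0,\eta)=\mathbf e_1. \tag{5}$$
The factor $c$ does not affect its solutions. If $g$ solves (5), then $g(\cdot,\eta)$ solves (4).

Conversely, let $\Gamma$ solve (4), with degree $D$ and with $|\Gamma|\le2$ on the cube. Put
$$g(\chi,t)=\Big(1-\tfrac14(t-\eta)^2\Big)^{D'}\,(t/\eta)^{D+1}\,\Gamma(\eta\chi/t).$$
This is a polynomial with $g(0)=0$. It solves (5), because substituting $\hat T_j(\chi,t)$ leaves the scalar factors unchanged and replaces $\eta\chi/t$ by $T_j(\eta\chi/t)$.

The product of the last two factors is bounded by $2$ on the slice $t=\eta$ of the cube, hence by $3$ near that slice. The first factor lies in $[0,1]$, and away from the slice it tends to zero uniformly as $D'\to\infty$. So $|g|\le3$ on the cube for large $D'$.

Let $R_j:\mathbb R^{eJ}\to\mathbb R^e$ be the orthogonal projection onto $W$, followed by the projection onto the $j$th block. It is rational and bounded by $1$. The first condition in (5) holds if and only if there is a polynomial map $h$ with
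$$g\circ S_j=R_j\circ h\qquad(j=1,\dots,J). \tag{6}$$
For the solution above, take $h=(g\circ S_j)_j$. Then $h(0)=0$ and $|h|\le3$ on the cube.

**Step 4: three substitutions.** Let $\sigma$ be the cyclic shift of $J$-tuples that moves position $j$ to $j+1$. Put $\mathbf S=\operatorname{diag}(S_j)$ and $\mathbf R=\operatorname{diag}(R_j)$. For $\xi=(\xi_1,\xi_2,\xi_3)$, with each $\xi_i\in(\mathbb R^d)^J$, define
$$A_1\xi=(\xi_1,\xi_3),\qquad A_2\xi=(\sigma\xi_1,\xi_2),\qquad A_3\xi=(\mathbf S\xi_3,\sigma\xi_2).$$
Define $B_1,B_2,B_3$ on $(\mathbb R^e)^J\times(\mathbb R^{eJ})^J\times(\mathbb R^{eJ})^J$ by the same formulas, with $\mathbf R$ in place of $\mathbf S$. Write $\iota_j\zeta$ for the tuple with $\zeta$ in position $j$ and zeros elsewhere. Put $z=(\iota_1(0,\eta),0)$ and $z'=(\iota_1\mathbf e_1,0)$.

Apply the maps $g$ and $h$ from Step 3 to tuples entry by entry. Then
$$G(\xi_1,\xi_2)=(g(\xi_1),h(\xi_2)),\qquad H(\xi_1,\xi_2,\xi_3)=(g(\xi_1),h(\xi_2),h(\xi_3))$$
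solve (1), with $H(0)=0$ and the required bounds.

Conversely, let $G=(G_1,G_2)$ and $H=(H_1,H_2,H_3)$ solve (1). Put
$$g_j(\zeta)=G_1(\iota_j\zeta,0)_j,\qquad h_j(\zeta)=G_2(0,\iota_j\zeta)_j.$$

- At $\xi=(\iota_j\zeta,0,0)$, equations $i=1,2$ give $g_j(\zeta)=H_1(\xi)_j=g_{j+1}(\zeta)$.
- At $\xi=(0,\iota_j\zeta,0)$, equations $i=2,3$ give $h_j(\zeta)=H_2(\xi)_j=h_{j+1}(\zeta)$.
- At $\xi=(0,0,\iota_j\zeta)$, equations $i=1,3$ give $g_j(S_j\zeta)=R_jH_3(\xi)_j=R_jh_j(\zeta)$.

So $g_1$ and $h_1$ satisfy (6), and $G(z)=z'$ gives $g_1(0,\eta)=\mathbf e_1$. Thus (5) is solvable. ∎

### B.4 Proofs for Section 5.2

We take $\varepsilon$ so small that $p$, the $q_i$ and their primed versions differ from $1$ by at most $1/10$. We repeatedly use the following conditional means in $\mathscr C$.

- Under $p$, the means of $m$, $t$ and $\tilde t$ are $\varepsilon x$, $\eta s$ and $0$.
- Under $q_0,q_1,q_2,q_3$, the mean of $y$ is $z$, $\varepsilon^2A_1x$, $\varepsilon^2A_2x$ and $\varepsilon A_3m$, respectively.
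- Under $q_i$, the mean of $r_j$ is $0$ for $j\ne i$. The mean of $r_i$ is $\eta s$ for $i=1,2$, and $\eta\tilde t$ for $i=3$.

*Proof of Lemma 5.4.* Let $U_1$ and $U_2$ be independent uniform latent signs. The equation for $X$ sets $s=U_1$ and draws $x$ uniformly. The equation for $M$ sets $\tilde t=U_2$ and draws $(m,t)$ with density $p$. With $\delta_1=1-sU_1$ and $\delta_2=1-\tilde tU_2$, the equation for $Y$ draws from the density
$$(1-\delta_1)(1-\delta_2)\,q_0+\delta_1(1-\delta_2)\,q_1+\delta_1\delta_2\,q_2+(1-\delta_1)\delta_2\,q_3.$$
All draws use independent noise. The four weights sum to $1$, and their absolute values sum to at most $9$. So this is a probability density bounded below by $1/10$.

If $X$ is not intervened on, then $\delta_1=0$. If it is, then $U_1$ is independent of $(X,M,U_2)$, and $\delta_1$ has conditional mean $1$. The same holds for $M$ and $\delta_2$. Hence the conditional density of $Y$ given $(X,M)$ is $q_0$, $q_1$, $q_2$ or $q_3$ when the intervened set is $\emptyset$, $\{X\}$, $\{X,M\}$ or $\{M\}$, respectively. An intervention on $Y$ does not affect $X$ or $M$. This gives the table in Section 5.2. The argument for $\mathscr C'$ is identical. ∎

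*Proof of Lemma 5.5.* Let $\Phi$ be an equivariant polynomial map, from Lemma 3.3. Let $H_0(\xi)$ be the mean of $x'$ under $\Phi(1+\langle\xi,x\rangle)$. Let $G_0(\zeta)$ be the mean of $y'$ under $\Phi(1+\langle\zeta,y\rangle)$. These are polynomial maps on the unit balls of the $\ell^1$-norm, and we extend them to the whole spaces.

Put $L_1=K_X$, $L_2=K_{XM}$ and $L_3=K_XK_M$, and define $L'_i$ likewise. For $\mu=1+\langle\xi,x\rangle$, the $Y$-marginal of $\mu L_i$ is exactly
$$1+\varepsilon^2\langle A_i\xi,y\rangle.$$
Indeed, $s$ has mean zero under $\mu$, which settles $i=1,2$. The $M$-marginal of $\mu K_X$ is $1+\varepsilon\langle\xi,m\rangle$, under which $\tilde t$ has mean zero, and this settles $i=3$.

By (E1), the mean of $y'$ under $\Phi(\mu L_i)$ is therefore $G_0(\varepsilon^2A_i\xi)$. On the other hand, $\Phi(\mu L_i)=\Phi(\mu)L'_i$, and $L'_i$ sends any measure with $x'$-mean $\alpha$ to one with $y'$-mean $\varepsilon^2B_i\alpha$. Thus
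$$G_0(\varepsilon^2A_i\xi)=\varepsilon^2B_iH_0(\xi)$$
for small $\xi$, and hence for all $\xi$.

Finally, $\mathbb P_Y=q_0$ and $\Phi(\mathbb P)=\mathbb P'$ give $G_0(z)=\varepsilon^3z'$. So $G=\varepsilon^{-3}G_0$ and $H(\xi)=\varepsilon^{-1}H_0(\varepsilon^{-2}\xi)$ solve (1). ∎

*Proof of Lemma 5.6.* Take the bounded solution $G,H$ of Lemma 5.3. We construct a map $\Phi$ as in Lemma 3.3(2).

**Definition of $\Phi$.** A bar denotes the mean under $\mu\in\Delta(\Omega)$. Put
$$e_0=\frac{\overline{st}}{\eta},\qquad e_3=\frac{\overline{\tilde tr_3}}{\eta},\qquad e_i=\frac{\overline{sr_i}}{\eta},\qquad\tilde e_i=\frac{\overline{tr_i}}{\eta^2}\qquad(i=1,2).$$
Define functions on $\Omega'$ by
$$u=\varepsilon\langle H(\varepsilon^2\bar x),x'\rangle,\qquad v=\varepsilon^2\langle H(\varepsilon\bar m),m'\rangle,\qquad w=\varepsilon^3\langle G(\bar y),y'\rangle,$$
and put $\ell=p'-1$ and $\ell_i=q'_i-1$. Let $\mathbb E_X,\mathbb E_M,\mathbb E_Y$ denote uniform averaging over one variable of $\mathscr C'$. The definitions and (1) give
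$$\begin{aligned}
\bar m=\varepsilon\bar x\ &\Longrightarrow\ v=\mathbb E_X[u\ell],\\
\bar y=\varepsilon^2A_i\bar x\ &\Longrightarrow\ w=\mathbb E_X[u\ell_i]\qquad(i=1,2),\\
\bar y=\varepsilon A_3\bar m\ &\Longrightarrow\ w=\mathbb E_M[v\ell_3].
\end{aligned}\tag{7}$$

The pair marginals of $\Phi(\mu)$ will be
$$\begin{aligned}
\Phi_{XM}&=1+u+v+e_0\big((1+u)\ell-\mathbb E_X[u\ell]\big),\\
\Phi_{XY}&=1+u+w+\sum_{i=1,2}e_i\big((1+u)\ell_i-\mathbb E_X[u\ell_i]\big),\\
\Phi_{MY}&=1+v+w+e_3\big((1+v)\ell_3-\mathbb E_M[v\ell_3]\big)+\sum_{i=1,2}\tilde e_i\,\mathbb E_X[\ell\ell_i].
\end{aligned}$$
Each term with a coefficient $e_i$ or $\tilde e_i$ averages to zero in either of its two variables. So the single marginals are consistently $1+u$, $1+v$ and $1+w$.

Let $\mathcal T=(I-\mathbb E_X)(I-\mathbb E_M)(I-\mathbb E_Y)$. Expanding this product shows that a function on $\Omega'$ is determined by its three pair marginals and its image under $\mathcal T$. Define
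$$\begin{aligned}
\Theta&=e_0\,\Phi_{XY}\,p'+e_2\,\Phi_{XM}\,q'_2-e_0e_2\,(1+u)\,p'q'_2,\\
\Phi(\mu)&=\Phi_{XM}+\Phi_{XY}+\Phi_{MY}-2-u-v-w+\mathcal T\Theta.
\end{aligned}$$
Then $\Phi(\mu)$ has the stated marginals, and $\mathcal T\Phi(\mu)=\mathcal T\Theta$. It is polynomial in $\mu$. Each of its marginals uses only the corresponding marginal of $\mu$, so (E1) holds.

**Positivity.** The coefficients $e_i$ and $\tilde e_i$ are bounded by $\eta^{-2}$. The functions $u,v,w,\ell,\ell_i$ are $O(\varepsilon)$, because $|G|,|H|\le3$ on the cubes and $|B_i|\le1$. Also, $\mathcal T$ annihilates constants. Hence $\Phi(\mu)=1+O(\varepsilon)$, with a constant that depends only on $n$ and $k$. For small $\varepsilon$, it is a strictly positive probability density.

**Verification of (E2).** Suppose that $\mu=\mu_Sk_S$. We show that $\Phi(\mu)=\Phi(\mu)_Sk'_S$. The case $S=T$ is trivial. Note that $\mathbb E_X[u\ell\ell_i]=0$ for $i=1,2$, because the integrand is odd in $x'$.

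*Case $S=XY$.* Here $\bar m=\varepsilon\bar x$, $e_0=1$, $e_3=0$ and $\tilde e_i=e_i$. By (7), $\Phi_{XM}=(1+u)p'$, and so $\Theta=\Phi_{XY}p'$. The function $\Phi_{XY}p'$ has the marginals $\Phi_{XY}$ and $\Phi_{XM}$. Its remaining pair marginal is
$$\mathbb E_X[\Phi_{XY}(1+\ell)]=1+w+v+\sum_{i=1,2}e_i\,\mathbb E_X[\ell\ell_i]=\Phi_{MY}.$$
Hence $\Phi(\mu)=\Phi_{XY}p'$.

*Case $S=XM$.* Here $\bar y=\varepsilon^2A_2\bar x$, $e_2=1$, $e_1=e_3=\tilde e_1=0$ and $\tilde e_2=e_0$. By (7), $\Phi_{XY}=(1+u)q'_2$, and so $\Theta=\Phi_{XM}q'_2$. The function $\Phi_{XM}q'_2$ has the marginals $\Phi_{XM}$ and $\Phi_{XY}$. Its remaining pair marginal is
$$\mathbb E_X[\Phi_{XM}(1+\ell_2)]=1+v+w+e_0\,\mathbb E_X[\ell\ell_2]=\Phi_{MY}.$$
Hence $\Phi(\mu)=\Phi_{XM}q'_2$.

*Case $S=MY$.* Here $X$ is uniform and independent of $(M,Y)$, so $\bar x=0$ and $e_0=e_1=e_2=0$. Since $H(0)=0$, we have $u=0$. Also $\Theta=0$. Hence $\Phi(\mu)=\Phi_{MY}$.

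*Case $S=X$.* The measure $\mu$ is also fixed by $K_{XY}$, so $\Phi(\mu)=\Phi_{XY}p'$. Moreover, $\bar y=\varepsilon^2A_1\bar x$, $e_1=1$ and $e_2=0$. By (7), $\Phi(\mu)=(1+u)p'q'_1$.

*Case $S=M$.* The measure $\mu$ is also fixed by $K_{MY}$, so $\Phi(\mu)=\Phi_{MY}$. Moreover, $\bar y=\varepsilon A_3\bar m$, $e_3=1$ and $\tilde e_1=\tilde e_2=0$. By (7), $\Phi(\mu)=(1+v)q'_3$.

*Case $S=Y$.* The measure $\mu$ is also fixed by $K_{XY}$, and $u=0$ and $e_1=e_2=0$. Hence $\Phi(\mu)=(1+w)p'$.

*Case $S=\emptyset$.* This is the previous case with $\bar y=z$. Then $1+w=q'_0$, so $\Phi(\mathbb P)=\mathbb P'$.

Thus $\Phi$ is equivariant, and Lemma 3.3(2) applies. ∎

*Proof of Theorem 5.1.* Apply Theorem A.2 to the set of codes of halting Turing machines. The polynomials $f(\tau,\cdot)$ have a common number of variables $n$ and a common degree bound $k$. So the matrices $A_i$, the vectors $z$ and $z'$, all dimensions and $\varepsilon$ can be fixed independently of $\tau$. This fixes $\mathscr C$ and $\Omega'$.

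The matrices $B_i$, and hence $\mathscr C'_\tau$, are rational and computable from $\tau$. Part 1 now follows from Lemma 5.4. Part 2 follows from Lemmas 5.3 and 5.6, and part 3 from Lemmas 5.3 and 5.5. ∎
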